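\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}

\title{An exact finite-state bridge to Gaussian diffusion:\\
Counting the states of coordinatewise score-driven jump processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The score of a Gaussian diffusion model can drive a Markov jump process. For the Ehrenfest process this transfer is an approximation, justified by a large state space limit. We ask when it can be exact on a finite state space. The data take $K\ge7$ equally spaced values per coordinate, and each coordinate jumps at rates that depend on time, on its own state and, continuously, on its own component of the score. We call such a sampler exact if, for every data distribution, its law equals a fixed coordinatewise noising of the data at all times between pure noise and clean data. With $n=2\lceil K/2\rceil-4$, we prove that exactness in any dimension $d\ge3$ requires $Kn$ states per coordinate. Conversely, one sampler with at most $Kn+9$ states is exact in all dimensions. For 8-bit images the minimum therefore lies between $64{,}512$ and $64{,}521$, slightly below the $65{,}026$ states of the approximate Ehrenfest model. No finite birth-death process of this kind is exact for $d\ge3$, whatever its size. The construction is an existence result, and we make no claim about its efficiency.
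\end{abstract}

\section{Introduction}

Diffusion models generate data by undoing a gradual corruption. In continuous space this requires the score of Gaussian perturbations of the data \citep{ho,song}, and in discrete space it requires the rates of a Markov jump process \citep{campbell}. \citet{winkler} connected the two through the \emph{Ehrenfest process}, a birth-death process on $S+1$ states that approaches the Ornstein-Uhlenbeck process as $S\to\infty$. Its backward rates are approximately affine in the Gaussian score, so a pretrained continuous model can drive a discrete sampler without retraining. For images with $K=256$ color levels they take $S=(K-1)^2$, which gives $65{,}026$ states per coordinate.

One may hope to improve this transfer in two ways. A different process, or a better formula for the rates, might remove the error without any limit. And the quadratic number of states, which comes from matching the Ehrenfest lattice to the color levels, might be an artifact of that choice. We show that the error can be removed, and that any coordinatewise sampler that removes it at all times needs about $K^2$ states. With the definitions of Section~\ref{sec:model}, our results are as follows.
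\begin{itemize}
\item For $K\ge7$ and $d\ge3$, the least number of states of an exact coordinatewise sampler is
\[
K\big(2\lceil K/2\rceil-4\big)+O(1),
\]
where the last term lies between $0$ and $9$.
\item The upper bound is achieved by one sampler for all dimensions and all data distributions. Its rates are affine in the score.
\item The lower bound allows any coordinatewise noising, any time-dependent embedding of the states and any continuous dependence of the rates on the score. It rests on a rigidity lemma: whenever an exact sampler makes use of the score, its posteriors are exactly those of Gaussian noise.
\item Two features of the Ehrenfest approach have to be given up. For $K\ge4$ and $d\ge3$, an exact sampler is neither a birth-death process nor the time-reversal of a data-independent coordinatewise jump process.
\end{itemize}

We discuss earlier work in Section~\ref{sec:related} and fix notation in Section~\ref{sec:notation}. Section~\ref{sec:model} defines the samplers and states the main theorem. Sections~\ref{sec:lower} and~\ref{sec:upper} develop the lower bound and the construction. Section~\ref{sec:comp} comments on computation, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{app}.

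\subsection{Related work}\label{sec:related}

The closest work is that of \citet{winkler}, who build on \citet{campbell} and \citet{santos}. Their correspondence is asymptotic, as is the one of \citet{chandra}, who obtain Gaussian diffusion as a large-population limit of a discrete model. \citet{sahoo} give an exact relation of another kind: the arg max maps Gaussian marginals to those of uniform-state diffusion. \citet{binomial,jud} construct exact jump samplers for ordinal data from denoisers for binomial and Poisson noise. Here the denoiser is prescribed to be the Gaussian one. To our knowledge, neither an exact finite-state transfer for general $K$ nor a quadratic lower bound on its size was known.

On the probabilistic side, \citet{miclo} show, under an integrability condition, that there is no nontrivial Markov intertwining from the Ehrenfest to the Ornstein-Uhlenbeck generator. Our samplers are time-inhomogeneous and depend on the data, so that result does not apply to them. \citet{aznagulov} counts the states of reversible chains that reproduce two relaxation modes exactly. Our use of a few auxiliary states is in the spirit of time-varying finite-memory tests \citep{cover,koplowitz} and of hidden states for master equations \citep{owen}.

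Several of our tools are standard. Averaging conditional rates over the posterior is the principle of generator matching \citep{holderrieth}, and our parametrization of the denoiser is that of stochastic localization \citep{montanari}. The rigidity proof adapts the differencing argument behind the Darmois-Skitovich theorem \citep{kagan}. We also use Gauss quadrature and the duality between moment cones and polynomials \citep{karlin}, and we alternate predictor and corrector phases as in \citet{song}.

\subsection{Notation}\label{sec:notation}

The alphabet is $A=\{0,\dots,K-1\}$. Other equally spaced levels reduce to it by an affine change of variables. Throughout, $K\ge4$ and
\[
n:=2\lceil K/2\rceil-4
\]
is the even one of the two numbers $K-4$ and $K-3$. Expressions such as $q^a$ denote functions of $a\in A$. We write $\cL$ for the affine functions that are nonnegative on $[0,K-1]$. These are the nonnegative combinations of $a$ and $K-1-a$.

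Let $\cP$ be the space of real polynomials $P(q)=\sum_{a\in A}P_aq^a$. We identify it with the dual of $\R^A$ through $\langle P,f\rangle=\sum_aP_af(a)$, so that
\begin{equation}\label{eq:pairing}
\langle P,q^a\rangle=P(q),\qquad \langle P,aq^a\rangle=qP'(q),\qquad \langle P,a^2q^a\rangle=q^2P''(q)+qP'(q).
\end{equation}
We call $P$ \emph{admissible at} $q>0$ if $\langle P,\ell(a)q^a\rangle\ge0$ for all $\ell\in\cL$, that is, if
\begin{equation}\label{eq:admissible}
0\le qP'(q)\le(K-1)P(q).
\end{equation}
This notion is invariant under rescaling of the variable $q$. By Hermite interpolation, for distinct $q_1,\dots,q_j>0$,
\begin{equation}\label{eq:rank}
\dim\operatorname{span}\{q_i^a,\ aq_i^a:1\le i\le j\}=\min(2j,K).
\end{equation}

\section{Jump processes driven by a Gaussian score}\label{sec:model}

Let $\mu$ be a data distribution on $A^d$. For $\theta\in\R^d$ and a \emph{precision} $\lambda>0$, the Gaussian denoiser is
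\[
m^\mu(\theta,\lambda):=\frac{\sum_a a\,\mu(a)\,g_{\theta}(a)}{\sum_a\mu(a)\,g_{\theta}(a)},\qquad g_\theta(a):=e^{\theta\cdot a-\lambda|a|^2/2}.
\]
It carries the same information as the score of the Ornstein-Uhlenbeck process started from $\mu$. Indeed, with $\sigma_t^2=1-e^{-2t}$, Tweedie's formula reads
\begin{equation}\label{eq:tweedie}
\nabla\log p_t^{\mathrm{OU}}(\xi)=\frac{e^{-t}\,m^\mu\big(e^{-t}\xi/\sigma_t^2,\ e^{-2t}/\sigma_t^2\big)-\xi}{\sigma_t^2}.
\end{equation}
We use a time variable $s\in\R$ that runs from noise to data.

\begin{definition}[Sampler]\label{def:sampler}
A \emph{(coordinatewise) sampler} on a finite set $\Omega$ consists of a schedule $\lambda_s>0$, an embedding $\theta_s:\Omega\to\R$, and rates $r_s(y|x;m)\ge0$ for $x\ne y$ in $\Omega$ and $m\in[0,K-1]$. All three are measurable in $s$ and independent of $\mu$. The rates are continuous in $m$ and bounded on bounded time intervals. Given $\mu$, the sampler is the Markov jump process on $\Omega^d$ in which coordinate $i$ jumps from $x_i$ to $y$ at rate
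\[
r_s\big(y\,\big|\,x_i;\ m_i^\mu\big((\theta_s(x_1),\dots,\theta_s(x_d)),\lambda_s\big)\big).
\]
\end{definition}

Thus one evaluation of the score, at the current state, determines all jump rates.

\begin{remark}[The Ehrenfest sampler]
With $\delta=2/\sqrt S$ and the scaled Ehrenfest rates $r$, the transfer of \citet{winkler} moves $x_i$ to $x_i\pm\delta$ at rate
\[
r(x_i|x_i\pm\delta)\,\big(1\pm\delta\,\partial_i\log p_t^{\mathrm{OU}}(x)\big).
\]
After truncation at zero and the time change $t=e^{-s}$, this is a sampler in our sense by \eqref{eq:tweedie}. The same holds for their first order Taylor variant.
\end{remark}

\begin{definition}[Exactness]\label{def:exact}
A \emph{noising path} is a family of Markov kernels $p_s(x|a)$ from $A$ to $\Omega$, $s\in\R$, such that
\begin{enumerate}
\item[(i)] $\TV(p_s(\cdot|a),p_s(\cdot|b))\to0$ as $s\to-\infty$, for all $a,b\in A$;
\item[(ii)] there are decoders $D_s:\Omega\to A$ with $p_s(\{D_s=a\}|a)\to1$ as $s\to\infty$, for all $a\in A$.
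\end{enumerate}
Put $p_s^\mu(x):=\sum_a\mu(a)\prod_ip_s(x_i|a_i)$. A sampler is \emph{exact in dimension $d$} if there is a noising path such that, for every $\mu$ on $A^d$ and all $s<s'$, the sampler started from $p_s^\mu$ at time $s$ has law $p_{s'}^\mu$ at time $s'$.
\end{definition}

This is the property that a discrete diffusion model has when it runs with its true backward rates. We do not require the noising path to come from a forward process.

\begin{theorem}[Size of an exact bridge]\label{thm:main}
Let $K\ge7$ and $n=2\lceil K/2\rceil-4$.
\begin{enumerate}
\item[(a)] Every coordinatewise sampler that is exact in some dimension $d\ge3$ has $|\Omega|\ge Kn$.
\item[(b)] There is a coordinatewise sampler that is exact in every dimension and has $Kn+9$ states if $K$ is even, and $Kn+6$ states if $K$ is odd. Its rates are affine in $m$, and its schedule is continuous and nondecreasing.
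\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:lower} and~\ref{app:upper}.
\end{proof}

\begin{remark}[Inexact samplers in high dimension]\label{rem:tensor}
Suppose that a sampler is not exact in dimension $3$, and fix any noising path. For some $\mu$ on $A^3$ and some $s<s'$, the law at time $s'$ has Hellinger affinity $\rho<1$ with $p^\mu_{s'}$. For the data $\mu^{\otimes j}$ the $j$ blocks evolve independently, so the total variation error in dimension $3j$ is at least $1-\rho^{j}$. Hence, for any fixed sampler with fewer than $Kn$ states, the worst-case error between two fixed times tends to one exponentially fast in the dimension.
\end{remark}

\section{Obstructions to an exact bridge}\label{sec:lower}

In this section the sampler is exact in some dimension $d\ge3$. We suppress $s$ and write $v_x:=p_s(x|\cdot)\in\R^A$. The number $q_x:=e^{\theta_s(x)}$ is the \emph{node} of the state $x$. Let $Q(m)$ be the generator with $Q_{yx}(m)=r_s(x|y;m)$ for $y\ne x$ and zero row sums. Exactness for point masses shows that $v_x$ is locally Lipschitz in $s$ and that, almost everywhere,
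\begin{equation}\label{eq:master}
\dot v_x(a)=\sum_yv_y(a)\,Q_{yx}(a).
\end{equation}

\subsection{Rigidity}

Nothing in the definitions ties the noising path to Gaussian noise, or makes the rates affine. Both are forced by the fact that $p^\mu_s$ is linear in $\mu$ while the denoiser is not.

\begin{lemma}[Rigidity]\label{lem:rigid}
At almost every time at least one of the following holds.
\begin{enumerate}
\item[(B)] The evolution is blind to the data: $\dot v_x=\sum_yQ_{yx}(0)\,v_y$ for all $x$.
\item[(G)] The likelihoods are Gaussian: $v_x=h_xq_x^ae^{-\lambda a^2/2}$ with $h_x\ge0$ for all $x$. Moreover, for every node $q$ and every state $x$, the function
\[
f_{q,x}(m):=\sum_{y:\,q_y=q}h_yQ_{yx}(m)
\]
is affine. In particular, $f_{q,x}\in\cL$ if $q\ne q_x$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

A blind evolution cannot reveal the data. So there must be times of type (G) at which the precision increases, and then every occupied state needs an inflow that makes its likelihood narrower.

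\begin{proposition}[Balance equation]\label{prop:balance}
There is a set $\Omega_+\subset\Omega$ such that, for all large $s$, $v_x$ is strictly positive for $x\in\Omega_+$ and zero otherwise. Every half-line $[s_0,\infty)$ contains a set of times of positive measure at which (G) holds and every $x\in\Omega_+$ satisfies
\begin{equation}\label{eq:balance}
-c_x\,a^2q_x^a=\ell_x(a)\,q_x^a+\sum_{q\ne q_x}f_{q,x}(a)\,q^a,\qquad a\in A,
\end{equation}
with $c_x>0$ and $\ell_x$ affine. At such a time, no $P\in\cP$ with
\begin{equation}\label{eq:certificate}
P(q_x)=P'(q_x)=0<P''(q_x)
\end{equation}
is admissible at all $q\ne q_x$ for which $f_{q,x}\ne0$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Polynomials of degree two and three already exclude the usual constructions.

\begin{corollary}\label{cor:birth}
Let $K\ge4$, and let a sampler be exact in some dimension $d\ge3$.
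\begin{enumerate}
\item[(a)] It is not a birth-death process, for any ordering of $\Omega$.
\item[(b)] It is not the time-reversal of a data-independent coordinatewise jump process. That is, there are no rates $\bar r_s(y|x)$ with $v_y(a)\,r_s(x|y;a)=v_x(a)\,\bar r_s(y|x)$ for all $a\in A$, all $x\ne y$ and almost all $s$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

In particular, no choice of $S$ and no continuous modification of the rate formula makes the Ehrenfest transfer exact.

\subsection{Counting the states}

At late times the nodes must form at least $K$ widely separated clusters, one for each symbol. The next lemma shows that an isolated cluster with fewer than $n$ nodes violates Proposition~\ref{prop:balance}. This gives Theorem~\ref{thm:main}(a).

\begin{lemma}[Small clusters]\label{lem:small}
For every $B\ge1$ there is $R>B$ with the following property. If $1\le j<n$ and $q_1<\dots<q_j$ lie in $[1/B,B]$, then some $P\in\cP$ is admissible at all $q_i$ and on $(0,1/R]\cup[R,\infty)$, and satisfies $P(q_i)=P'(q_i)=0<P''(q_i)$ for some $i$.
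\end{lemma}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\section{An exact sampler}\label{sec:upper}

Now let $K\ge7$. Lemma~\ref{lem:rigid} tells us where to look. A \emph{configuration} consists of a precision $\lambda>0$, nodes $q_x>0$ and weights $h_x>0$ such that the functions
\begin{equation}\label{eq:config}
v_x=h_x\,q_x^a\,e^{-\lambda a^2/2}\qquad\text{satisfy}\qquad\sum_xv_x=1\ \text{ on }A.
\end{equation}
A continuous, piecewise $C^1$ path of configurations is \emph{feasible} if, almost everywhere,
\begin{equation}\label{eq:feasible}
\dot v_x=\sum_{y\ne x}\big(\ell_{yx}v_y-\ell_{xy}v_x\big)
\end{equation}
for some $\ell_{xy}\in\cL$ that are measurable and locally bounded in time.

\begin{lemma}\label{lem:matching}
Consider a feasible path, indexed by $s\in\R$, with $\lambda_s\to0$ as $s\to-\infty$. Suppose that $p_s(x|a):=v_x(a)$ satisfies Definition~\ref{def:exact}(ii). Then the sampler with $\theta_s(x)=\log q_x$ and $r_s(y|x;m)=\ell_{xy}(m)$ is exact in every dimension.
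\end{lemma}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

What remains is a control problem that involves neither $\mu$ nor $d$. We use two facts about narrow clusters of nodes. A cluster with $K-1$ nodes can redistribute its mass in any way. A cluster with only $n$ nodes can still satisfy the balance equation, provided it is fed from one distant node on each side. The next lemma states both facts in dual form.

\begin{lemma}[Narrow clusters]\label{lem:narrow}
There is $\varepsilon_0=\varepsilon_0(K)>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.
\begin{enumerate}
\item[(a)] Let $(q_x)_{x\in C}$ be finitely many points of $[1,1+2K\varepsilon]$, repetitions allowed, of which $K-1$ are at mutual distance at least $\varepsilon/2$. Let $P_x\in\cP$ be such that $P_y-P_x$ is admissible at $q_x$ for all $x,y\in C$. Then all $P_x$ are equal.
\item[(b)] Let $P\in\cP$ be admissible at $1+\varepsilon,\dots,1+n\varepsilon$, at some $q_-\le\varepsilon_0$ and at some $q_+\ge1/\varepsilon_0$. If $P$ vanishes at one of the first $n$ points, then $P=0$.
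\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The parity of $n$ enters part (b) through Descartes' rule of signs.

\subsection{The reference configurations}

The state space consists of clusters $C_0,\dots,C_{K-1}$ of \emph{permanent} states and of $k$ \emph{helpers}, where
\[
|C_0|=|C_{K-1}|=K-1,\qquad |C_1|=\dots=|C_{K-2}|=n,\qquad k=K-1-n.
\]
Hence $|\Omega|=Kn+3k$, with $k=3$ for even $K$ and $k=2$ for odd $K$. We write $V_c:=\sum_{x\in C_c}v_x$ for the total of a cluster. Condition \eqref{eq:config} says that the nodes and weights reproduce $K$ moments of a lognormal law, so configurations can be obtained from Gauss quadrature.

\begin{lemma}\label{lem:reference}
There are configurations $\Gamma(\lambda)$ of the permanent states, with precision $\lambda$ and continuous in $\lambda\in(0,\infty)$, such that:
\begin{enumerate}
\item[(a)] The nodes of $C_c$ are $\bar q_c(1+j\varepsilon)$, $1\le j\le|C_c|$, for some $\bar q_c=\bar q_c(\lambda)>0$ and $0<\varepsilon=\varepsilon(\lambda)\le\varepsilon_0$.
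\item[(b)] For $1\le c\le K-2$, the nodes of $C_0$ are at most $\varepsilon_0\bar q_c$ and those of $C_{K-1}$ are at least $\bar q_c/\varepsilon_0$.
\item[(c)] The totals $\bar V_c^\lambda$ of $\Gamma(\lambda)$ satisfy $\bar V_c^\lambda(a)\to\delta_{c,a}$ as $\lambda\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\subsection{Predictor and corrector}

We do not follow the path $\Gamma$, but return to it repeatedly. A predictor phase raises the precision slightly and lets the nodes and weights drift. In a corrector phase the precision is constant, and the helpers travel between the clusters and undo the drift exactly.

Outside the corrector phases the helpers are \emph{parked}. This means that a fixed state $x_0\in C_0$ is split into $k+1$ copies with the same node and equal weights, $k$ of which are the helpers.

\begin{proposition}\label{prop:step}
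Every $\lambda_0>0$ lies in an open interval $J\subset(\lambda_0/2,2\lambda_0)$ with the following property. For all $\lambda<\lambda'$ in $J$ there is a feasible path from $\Gamma(\lambda)$ to $\Gamma(\lambda')$, both with parked helpers. Along this path the precision is nondecreasing, and $\|V_c-\bar V_c^{\lambda_0}\|_\infty\le1/\lambda_0$ for all $c\ge1$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Concatenating these paths gives Theorem~\ref{thm:main}(b).

\section{Computational aspects}\label{sec:comp}

As with the Ornstein-Uhlenbeck process, pure noise and clean data are reached only in the limit. One can start an exact sampler at a finite time $s$ from the data-independent law $p_s(\cdot|0)^{\otimes d}$ and decode at a finite time $s'$. By a union bound, the total variation distance of the output from $\mu$ is at most
\[
d\,\Big(\max_a\TV\big(p_s(\cdot|a),p_s(\cdot|0)\big)+\max_ap_{s'}(\{D_{s'}\ne a\}|a)\Big).
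\]
This tends to zero as the interval grows, while $\Omega$ stays fixed. On $[s,s']$ the rates of each coordinate are bounded independently of $d$ and $\mu$, so thinning simulates the process without discretization error. However, our proof gives no useful bound on these rates, and we expect them to be very large. We also assume the true score throughout.

\section{Conclusion}\label{sec:conclusion}

A Gaussian score can drive a finite-state jump process without error. For coordinatewise samplers with $K\ge7$ and $d\ge3$, we have determined the necessary number of states up to an additive constant. It is $(1+o(1))K^2$, asymptotically the size $(K-1)^2+1$ of the Ehrenfest model. That model thus has enough states to be exact, but its birth-death structure prevents it.

The lower bound concerns samplers that follow a noising path at all times. It does not cover samplers that are only required to be correct at the end, approximate samplers in a fixed dimension, or rates that use other coordinates or several score evaluations. The additive constant remains open, as does the trade-off between the number of states and the size of the rates.

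\appendix

\section{Proofs and auxiliary statements}\label{app}

\subsection{The lower bound}\label{app:lower}

Exactness in dimension $d\ge3$ implies exactness in dimension $3$. Indeed, for data of the form $\mu\otimes\delta_0^{\otimes(d-3)}$, the first three coordinates evolve on their own as the sampler for $\mu$.

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Outside a null set of times, all $v_x$ are differentiable and the forward Kolmogorov equation for $p^\mu_s$ holds for a countable dense set of $\mu$. Fix such a time. By continuity and homogeneity, the equation holds for every nonzero $\mu\ge0$ on $A^3$. For $\vartheta\in\theta(\Omega)$ and $x\in\Omega$ put
\[
w_{\vartheta,x}(m):=\sum_{y:\,\theta(y)=\vartheta}Q_{yx}(m)\,v_y\in\R^A.
\]
Fix $\vartheta$, $x$ and a further state $z$. Write $w=w_{\vartheta,x}$ and $\eta=(\vartheta,\theta(z),\theta(z))$.

Consider the forward equation at the state $(x,z,z)$. Its time derivative side is linear in $\mu$. On the other side, group the terms according to the coordinate that jumps and the point at which the denoiser is evaluated. One of the groups is
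\[
F_0(\mu)=\big\langle\mu,\ w\big(m_1^\mu(\eta,\lambda)\big)\otimes v_z\otimes v_z\big\rangle .
\]
Every group has this form: it pairs $\mu$ with a vector that depends continuously on one component of the denoiser at one point.

\emph{Step 1: $F_0$ is linear on a subspace.} Let
\[
E:=\{\mu\in\R^{A^3}:\langle\mu,(a_i-1)g_\eta\rangle=0\text{ for }i=2,3\},\qquad U:=\{\mu\in E:\mu>0\}.
\]
The set $U$ is an open convex cone in $E$. Product measures show that $m_1^\mu(\eta,\lambda)$ takes every value in $(0,K-1)$ on $U$. The other two components of $m^\mu(\eta,\lambda)$ equal $1$ on $U$. So any other group that evaluates the denoiser at $\eta$ is linear there.

Let $F_1,\dots,F_J$ be the remaining groups, where $F_j$ uses component $i_j$ at a point $\eta_j\ne\eta$. Then
\begin{equation}\label{eq:sumlinear}
F_0+F_1+\dots+F_J\quad\text{is linear on }U.
\end{equation}
With $i_0=1$ and $\eta_0=\eta$, define
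\[
N_j:=\{u\in E:\langle u,g_{\eta_j}\rangle=\langle u,a_{i_j}g_{\eta_j}\rangle=0\},\qquad 0\le j\le J.
\]
The denoiser value used by $F_j$ is constant along $N_j$, so $F_j$ is affine along $N_j$. Thus $\partial_u\partial_{u'}F_j=0$ in the sense of distributions for all $u,u'\in N_j$.

We claim that $N_0+N_j=E$ for $j\ge1$. A linear form on $E$ that vanishes on $N_j$ is represented by $\ell g_{\eta_j}$ with $\ell$ affine. If it also vanishes on $N_0$, then $\ell g_{\eta_j}=\tilde\ell g_\eta$ on $A^3$ for some affine $\tilde\ell$. Restrict this identity to the lines in a coordinate direction in which $\eta_j$ and $\eta$ differ. Since $K\ge4$, \eqref{eq:rank} gives $\ell=0$, which proves the claim.

If $J=0$, then $F_0$ is linear by \eqref{eq:sumlinear}. Otherwise take any $3J$ directional derivatives in $E$ and split them into $J$ triples. Decompose each direction of the $j$-th triple along $N_0+N_j$, and expand the product. A resulting term with two directions from $N_0$ annihilates $F_0$. Every other term contains two directions from each $N_j$, $j\ge1$. It annihilates $F_1,\dots,F_J$ and all linear functions, and hence $F_0$ by \eqref{eq:sumlinear}. So $F_0$ is a polynomial on $U$. Being homogeneous of degree one, it equals $\langle\mu,L\rangle$ for some $L\in\R^{A^3}$.

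\emph{Step 2: the two cases.} Let $m\in(0,K-1)$. The linear form given by $w(m)\otimes v_z\otimes v_z-L$ vanishes on a nonempty open subset of $\{\mu\in E:\langle\mu,(a_1-m)g_\eta\rangle=0\}$. It is therefore an affine function times $g_\eta$. Put $\varphi:=v_z/g_{\theta(z)}$. Subtracting two such identities shows that
\[
\frac{w(m)-w(m')}{g_\vartheta}(a_1)\ \varphi(a_2)\,\varphi(a_3)
\]
is affine on $A^3$ for all $m,m'\in(0,K-1)$. If $w(m)\ne w(m')$, the mixed difference in $a_2$ and $a_3$ gives $(\varphi(b)-\varphi(b'))^2=0$ for all $b,b'\in A$.

Suppose that $v_z/g_{\theta(z)}$ is not constant for some $z$. Then every $w_{\vartheta,x}$ is constant on $(0,K-1)$, and by continuity on $[0,K-1]$. Now \eqref{eq:master} gives (B).

Otherwise $v_z=h_zg_{\theta(z)}$ for all $z$. Choose $z$ with $h_z>0$ and let $q=e^\vartheta$. Then
\[
F_0(\mu)=h_z^2\,\langle\mu,g_\eta\rangle\,f_{q,x}\big(m_1^\mu(\eta,\lambda)\big).
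\]
On the convex set $\{\mu\in U:\langle\mu,g_\eta\rangle=1\}$ the map $\mu\mapsto m_1^\mu(\eta,\lambda)$ is affine with range $(0,K-1)$. Since $F_0$ is linear, $f_{q,x}$ is affine, and (G) holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:balance}]
The rates are locally bounded, so by \eqref{eq:master} a positive entry $v_x(a)$ stays positive at all later times. Hence the set of positive entries is eventually constant. Together with Definition~\ref{def:exact}(i), this persistence also shows that $\tau(s):=\TV(p_s(\cdot|0),p_s(\cdot|1))<1$ for all $s$. By (ii), $\tau(s)\to1$.

Suppose that some $v_x$ eventually has both zero and positive entries. Then (G) fails at all late times, so (B) holds at almost all of them. The two laws in $\tau$ then solve the same master equation, and $\tau$ is eventually nonincreasing. This is a contradiction, so $\Omega_+$ exists.

For large $s$, $x\in\Omega_+$ and $1\le b\le K-2$, define
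\[
\gamma_{x,b}:=2\log v_x(b)-\log v_x(b-1)-\log v_x(b+1),\qquad\Lambda:=\max_{x,b}\gamma_{x,b}.
\]
These functions are locally Lipschitz. By (ii), for each $a\in A$ and all large $s$ we can choose $x_a=x_a(s)\in D_s^{-1}(a)$ with
\begin{equation}\label{eq:xa}
v_{x_a}(a)\ge\frac1{2|\Omega|},\qquad v_{x_a}(b)\to0\quad\text{for }b\ne a.
\end{equation}
Taking $a=1$ shows that $\Lambda\to\infty$. So every half-line contains a set of times of positive measure at which $\dot\Lambda>0$, all $v_x$ are differentiable, and \eqref{eq:master} and Lemma~\ref{lem:rigid} apply. Fix such a time. If $\gamma_{x,b}=\Lambda$ there, then $\dot\gamma_{x,b}=\dot\Lambda$, because $\Lambda-\gamma_{x,b}$ attains its minimum.

Suppose that (B) holds. Take a maximizing pair $(x,b)$ and put $\rho_y=v_y/v_x$. Maximality gives $\rho_y(b)^2\le\rho_y(b-1)\rho_y(b+1)$, and so
\[
\dot\gamma_{x,b}=\sum_{y\ne x}Q_{yx}(0)\big(2\rho_y(b)-\rho_y(b-1)-\rho_y(b+1)\big)\le0.
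\]
This contradicts $\dot\Lambda>0$, so (G) holds. Then all $\gamma_{x,b}$ equal $\lambda$, and all have derivative $\dot\Lambda$. Hence $\dot v_x/v_x$ equals $-\dot\Lambda a^2/2$ plus an affine function. On the other hand, \eqref{eq:master} reads
\[
\dot v_x=e^{-\lambda a^2/2}\sum_qf_{q,x}(a)\,q^a.
\]
This is \eqref{eq:balance} with $c_x=h_x\dot\Lambda/2$.

Finally, pair \eqref{eq:balance} with a polynomial that satisfies \eqref{eq:certificate}. By \eqref{eq:pairing}, the left side is $-c_xq_x^2P''(q_x)<0$. The stated admissibility would make the right side nonnegative.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:birth}]
Fix a time as in Proposition~\ref{prop:balance}.

(a) The smallest state $x$ of $\Omega_+$ has at most one neighbor in $\Omega_+$. So there is $q\ne q_x$ such that $f_{q',x}=0$ for all $q'\notin\{q,q_x\}$. The cubic
\[
P(u)=\int_{q_x}^u\frac{(t-q_x)(t-q)}{q_x-q}\,\mathrm dt
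\]
satisfies \eqref{eq:certificate}. It is admissible at $q$, since $P'(q)=0<P(q)$. This contradicts the proposition.

(b) We may assume that the reversal identity holds at the chosen time. Let $x\in\Omega_+$ and $q\ne q_x$. Summing the identity over all $y$ with $q_y=q$ shows that $f_{q,x}(a)q^a$ is a multiple of $q_x^a$. By \eqref{eq:rank}, $f_{q,x}=0$. Now $P(u)=(u-q_x)^2$ contradicts the proposition.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Let $\omega(q)=\prod_i(q-q_i)$ if $j$ is odd, and $\omega(q)=(q-2B)\prod_i(q-q_i)$ if $j$ is even. The degree of $\omega$ is odd. Since $n$ is even, it is at most $n-1$. For $\rho\in(0,1/B)$ define $P$ by
\[
P'(q)=(q-\rho)\,\omega(q),\qquad\min_iP(q_i)=0.
\]
Then $\deg P\le n+1\le K-2$. At each $q_i$ we have $P'=0\le P$, so $P$ is admissible there.

We have $P'<0$ on $(\rho,q_1)$, and all zeros of $P'$ are simple. Therefore $q_1,q_3,\dots$ are nondegenerate local minima, and $P(q_{2i})>P(q_{2i-1})$. So $\min_iP(q_i)$ is attained at a point with $P''>0$.

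It remains to treat small and large $q$. Since $\omega<0$ on $[0,q_1)$,
\[
P(0)\ge P(0)-P(q_1)=\int_0^{q_1}(q-\rho)\,|\omega(q)|\,\mathrm dq\ge c_1-c_2\rho,
\]
where $c_1,c_2>0$ depend only on $B$ and $K$. Here we used $|\omega(q)|\ge(1/B-q)^{K}$ on $[0,1/B]$. Fix $\rho=\rho(B,K)$ so that $P(0)\ge c_1/2$.

The coefficients of $P$ are bounded in terms of $B$ and $K$, and its leading coefficient is at least $1/K$. On $[0,\rho]$ we have $P'\ge0$ and $P\ge c_1/2$, while $qP'(q)\to0$ as $q\to0$. As $q\to\infty$, we have $P(q)\to\infty$ and $qP'(q)/P(q)\to\deg P\in(0,K-1)$. All these limits are uniform in the $q_i$. So \eqref{eq:admissible} holds on $(0,1/R]\cup[R,\infty)$ for some $R=R(B,K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take a sequence of times as in Proposition~\ref{prop:balance} that tends to infinity. Pass to a subsequence along which the states $x_a$ of \eqref{eq:xa} are constant and all ratios $q_x/q_y$ converge in $[0,\infty]$. Put
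\[
\Omega_a:=\{x\in\Omega_+:\ \lim q_x/q_{x_a}\in(0,\infty)\}.
\]
For $a<b$, (G) and \eqref{eq:xa} give
\[
\Big(\frac{q_{x_b}}{q_{x_a}}\Big)^{b-a}=\frac{v_{x_b}(b)\,v_{x_a}(a)}{v_{x_b}(a)\,v_{x_a}(b)}\to\infty.
\]
So the $K$ sets $\Omega_a$ are nonempty and disjoint.

Suppose that $|\Omega_a|<n$, and divide all nodes by $q_{x_a}$. For some $B$, the nodes of $\Omega_a$ eventually lie in $[1/B,B]$. With $R$ from Lemma~\ref{lem:small}, all other nodes of $\Omega_+$ eventually lie outside $[1/R,R]$. Apply the lemma to the distinct nodes of $\Omega_a$. After undoing the scaling, we obtain a polynomial that is admissible at all nodes of $\Omega_+$ and satisfies \eqref{eq:certificate} for some $x\in\Omega_a$. This contradicts Proposition~\ref{prop:balance}. Hence $|\Omega|\ge Kn$.
\end{proof}

\subsection{The construction}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:matching}]
For $x\in\Omega^d$, the function $a\mapsto\prod_jv_{x_j}(a_j)$ is proportional to $g_\theta$ with $\theta=(\log q_{x_j})_j$. Hence, for every affine $\ell$,
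\[
\sum_a\mu(a)\,\ell(a_i)\prod_jv_{x_j}(a_j)=p^\mu_s(x)\,\ell\big(m^\mu_i(\theta,\lambda)\big).
\]
Differentiate $p_s^\mu$ by the product rule, insert \eqref{eq:feasible}, and apply this identity to each term. The result is the forward equation of the sampler. Its solutions are unique, because the rates are locally bounded.

It remains to check Definition~\ref{def:exact}(i). For $1\le b\le K-2$ we have $v_x(b)^2=e^\lambda v_x(b-1)v_x(b+1)$, and so $\sum_xv_x(b)^2/v_x(b\pm1)=e^\lambda$. Thus the $\chi^2$-divergence of $p_s(\cdot|b)$ from $p_s(\cdot|b\pm1)$ is $e^{\lambda_s}-1$. It tends to zero as $s\to-\infty$, and (i) follows from the triangle inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:narrow}]
Constants $c_K$ depend only on $K$.

(a) Let $M:=\max_{x,y}(P_y-P_x)'(q_x)$. All terms of this maximum are nonnegative. For $T=P_y-P_x$ and any $z\in C$,
\[
T'(q_z)=(P_y-P_z)'(q_z)-(P_x-P_z)'(q_z)\in[-M,M].
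\]
Since $\deg T'\le K-2$, Lagrange interpolation at the $K-1$ separated points gives $|T'|\le c_KM$ on $[1,1+2K\varepsilon]$. Admissibility of $T$ at $q_x$ and of $-T$ at $q_y$ gives $T(q_y)\le0\le T(q_x)$. For a maximizing pair we obtain
\[
M\le q_xT'(q_x)\le(K-1)\big(T(q_x)-T(q_y)\big)\le2K^2c_K\,\varepsilon M.
\]
For small $\varepsilon$ this forces $M=0$. Then every such $T$ is constant, and $T(q_y)\le0\le T(q_x)$ gives $T=0$.

(b) Suppose that no $\varepsilon_0$ works. Then there is a sequence of counterexamples with $\varepsilon\to0$, $q_-\to0$ and $q_+\to\infty$. Normalize their coefficient vectors to have norm one, and pass to a limit $P^*\ne0$. Condition \eqref{eq:admissible} gives
\[
P(q_-)\ge0,\qquad P'(q_-)\ge0,\qquad \frac{P(q_+)}{q_+^{K-1}}\ge0,\qquad\frac{(K-1)P(q_+)-q_+P'(q_+)}{q_+^{K-2}}\ge0.
\]
In the limit we get
\begin{equation}\label{eq:signs}
P^*_0,\ P^*_1,\ P^*_{K-1},\ P^*_{K-2}\ \ge0.
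\end{equation}

Let $I=[1+\varepsilon,1+n\varepsilon]$ and $M=\sup_I|P'|$. Since $P$ has a zero in $I$, we have $|P|\le n\varepsilon M$ on $I$. By admissibility, $|P'(1+j\varepsilon)|\le Kn\varepsilon M$ for $1\le j\le n$. Lagrange interpolation of $P'$ at these points, with its remainder term, gives $M\le c_K(\varepsilon M+\varepsilon^n)$. So $M=O(\varepsilon^n)$. Markov's inequality for polynomials on $I$ then gives $P^{(i+1)}(1+\varepsilon)=O(\varepsilon^{n-i})$ for $0\le i<n$. Hence $P^*$ has a zero of order at least $n+1$ at $1$.

By Descartes' rule of signs, the coefficient sequence of $P^*$ has at least $n+1$ sign changes. Replace the four coefficients in \eqref{eq:signs} by $1$. This does not reduce the number of sign changes. The new sequence has length $K$, and it begins and ends with two positive terms. Its number of sign changes is therefore even and at most $K-3\le n+1$. Since $n$ is even, this number is at most $n$, a contradiction.
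\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reference}]
Let $Y=e^{\sqrt\lambda Z/2}$ with $Z$ standard normal, and let $\nu(\mathrm dy)=y^2\,\mathbb P(Y\in\mathrm dy)$. Then $\int y^{2b-2}\,\mathrm d\nu=e^{\lambda b^2/2}$ for all real $b$. The Gauss rule for $\nu$ with $K-2$ points has nodes $0<y_1<\dots<y_{K-2}$ and weights $w_c>0$, all continuous in $\lambda$. It is exact for polynomials of degree at most $2K-5$. Put
\[
G_c(b):=w_c\,y_c^{2b-2}e^{-\lambda b^2/2},\qquad1\le c\le K-2.
\]
Then $\sum_cG_c(b)=1$ at the $2(K-2)$ points $b\in\{1,\tfrac32,\dots,K-\tfrac32\}$.

We claim that $\sum_cG_c(b)<1$ for $b\in\{0,\frac12,K-1\}$. Let $\mathcal E(f)=\int f\,\mathrm d\nu-\sum_cw_cf(y_c)$ and $\pi(y)=\prod_c(y-y_c)$. The three numbers
\begin{gather*}
\mathcal E(\pi^2)=\mathcal E(y^{2K-4}),\qquad\mathcal E(\pi^2/y)=\pi(0)^2\mathcal E(y^{-1}),\\
\mathcal E(\pi^2/y^2)=\pi(0)^2\mathcal E(y^{-2})+2\pi(0)\pi'(0)\mathcal E(y^{-1})
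\end{gather*}
are positive, because $\pi$ vanishes at the nodes. Moreover $\pi(0)\pi'(0)<0$, because all $y_c$ are positive. So $\mathcal E$ is positive on $y^{2K-4}$, $y^{-1}$ and $y^{-2}$, which is the claim.

In particular, $0\le G_c\le1$ on the grid $\{0,\frac12,\dots,K-1\}$. Since $(\log G_c)''=-\lambda$, any grid points $b<b'<b''$ satisfy
\[
\min\big(G_c(b),G_c(b'')\big)\le e^{-\lambda/8}G_c(b')\le e^{-\lambda/8}.
\]
So every subsequential limit of $G_c$ on the grid, as $\lambda\to\infty$, is supported on at most two adjacent points. The $K-2$ limits sum to one at the $2(K-2)$ points above. They must therefore be the indicators of the pairs $\{c,c+\frac12\}$. They appear in this order, because $G_{c+1}/G_c$ is increasing. Thus $G_c(a)\to\delta_{c,a}$ on $A$.

Now restrict the $G_c$ to $A$. Let $G_0$ and $G_{K-1}$ be the multiples of $\delta_{0,a}$ and $\delta_{K-1,a}$ for which $\sum_{c=0}^{K-1}G_c=1$. These multiples are positive by the claim, and they tend to one as $\lambda\to\infty$. The $K$ functions $G_c$ form a basis of $\R^A$, by the Vandermonde determinant on $\{1,\dots,K-2\}$.

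Set $\bar q_0=\varepsilon$, $\bar q_{K-1}=1/\varepsilon$, and $\bar q_c=y_c^2$ otherwise. Let $u_c$ be the multiple of
\[
e^{-\lambda a^2/2}\sum_{j=1}^{|C_c|}\big(\bar q_c(1+j\varepsilon)\big)^a
\]
that has the same sum over $A$ as $G_c$. As $\varepsilon\to0$ we have $u_c\to G_c$, locally uniformly in $\lambda$. So for small $\varepsilon$ the system $\sum_ct_cu_c=1$ has a unique solution, and it tends to $(1,\dots,1)$ locally uniformly. We can therefore choose a continuous function $\varepsilon(\lambda)\in(0,\varepsilon_0]$ so small that all $t_c$ are positive, $\|t_cu_c-G_c\|_\infty\le1/\lambda$, and (b) holds. Let $\Gamma(\lambda)$ have equal weights within each cluster and totals $\bar V_c^\lambda=t_cu_c$.
\end{proof}

We use the following elementary fact to pass from the dual statements to rates.

\begin{lemma}[Positive spanning]\label{lem:span}
Let $w_1(p),\dots,w_N(p)$ and $f(p)$ be vectors in a finite-dimensional space that depend continuously (smoothly) on a parameter $p$. Suppose that only the zero functional is nonnegative on all $w_i(p_0)$. Then, near $p_0$, we have $f(p)=\sum_it_i(p)w_i(p)$ with positive continuous (smooth) coefficients $t_i$.
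\end{lemma}
\begin{proof}
By Farkas' lemma, the cone generated by the $w_i(p_0)$ is the whole space. Representing $f(p_0)-\sum_iw_i(p_0)$ in this cone gives a representation of $f(p_0)$ with all coefficients at least one. Choose a basis among the $w_i(p_0)$. For $p$ near $p_0$, keep the other coefficients fixed and solve for those of the basis.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Freeze $\varepsilon$ and the $\bar q_c$ at their values for $\lambda_0$. When we pair with polynomials, we first remove the common factor $e^{-\lambda a^2/2}$.

\emph{Step 1: coordinates.} Since $K\ge7$, we have $2|C_c|\ge2n\ge K$. By \eqref{eq:rank}, the map from the nodes and weights of $C_c$ to $V_c$ has a surjective differential at $\Gamma(\lambda_0)$. By the implicit function theorem, the precision together with the nodes and weights of $C_c$ can be described near $\Gamma(\lambda_0)$ by smooth coordinates $(\lambda,V_c,\zeta_c)$ that range over a product of open balls. We take the balls so small that the weights remain positive, each node moves by less than $\bar q_c\varepsilon/4$, and $\|V_c-\bar V_c^{\lambda_0}\|_\infty\le1/\lambda_0$.

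\emph{Step 2: three feasible moves at constant precision.}

\emph{Sharing.} Two states with the same node can exchange weight through rates that do not depend on $a$. The rates are bounded as long as both weights stay positive.

\emph{Rearranging.} Call a set $C$ of states \emph{full} if, for some $c$, its nodes divided by $\bar q_c$ satisfy the hypothesis of Lemma~\ref{lem:narrow}(a). Consider the space of families $(f_x)_{x\in C}$ in $\R^A$ with $\sum_xf_x=0$. A jump from $x$ to $y$ at rate $\ell\in\{a,K-1-a\}$ contributes the family with $-\ell v_x$ at $x$ and $\ell v_x$ at $y$.

A functional on this space is a family $(P_x)$ modulo a common polynomial. It is nonnegative on all these contributions exactly when $P_y-P_x$ is admissible at $q_x$ for all $x,y$. If $C$ is full, such a functional is zero by Lemma~\ref{lem:narrow}(a). Now let $C$ stay full along a path on a compact time interval. By Lemma~\ref{lem:span} and compactness, every continuous zero-sum family is produced by jumps within $C$, with bounded, piecewise continuous rates in $\cL$. In particular, every $C^1$ motion of a full set with constant total is feasible.

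\emph{Traveling.} To move a helper $y$ from the node $q$ to the node $q'$, let it jump to $x_0$ during one unit of time at the rate
\[
\ell(a)=a\log(q/q')\quad\text{if }q'\le q,\qquad\ell(a)=(K-1-a)\log(q'/q)\quad\text{if }q'>q.
\]
After time $t$, the function $v_y$ has been multiplied by $e^{-t\ell}$, so it keeps the form \eqref{eq:config}. At $t=1$ its node is $q'$, and its weight has been multiplied by $\min(1,q/q')^{K-1}$.

Meanwhile we move $C_0$ so that $\zeta_0$ and $V_0+v_y$ stay constant. The family $(\dot v_x-\delta_{x,x_0}\ell v_y)_{x\in C_0}$ has zero sum, and $C_0$ is full. So the move is feasible as long as $V_0$ stays in its ball.

\emph{Step 3: the corrector.} We claim that $\Gamma(\lambda_0)$ has a neighborhood $\cU$ with the following property. Any two configurations $\Gamma',\Gamma''\in\cU$ of the permanent states with the same precision $\lambda$ are joined, with parked helpers at both ends, by a feasible path of constant precision. Along this path $C_1,\dots,C_{K-1}$ stay in their coordinate balls.

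For $c\ge1$ and $1\le j\le K$, put $q_{c,j}=\bar q_c(1+(K+j)\varepsilon)$ and $e_{c,j}=q_{c,j}^ae^{-\lambda a^2/2}$. For each $c$ the $e_{c,j}$ form a basis of $\R^A$. So we can write
\[
V_c''-V_c'=\sum_{j=1}^K\beta_{c,j}\,e_{c,j},
\]
and the $\beta_{c,j}$ tend to zero as $\cU$ shrinks. Let $\alpha>0$ be small. Starting from $\Gamma'$, proceed as follows.
\begin{enumerate}
\item[1.] By sharing, return weight to $x_0$ until each helper has weight $\alpha$.
\item[2.] For $c=1,\dots,K-1$ and $j=1,\dots,K$ in turn, do the following. Let the helpers travel to distinct points among $q_{c,1},\dots,q_{c,K}$, with the first helper at $q_{c,j}$. Together with the helpers, $C_c$ is now full, because $|C_c|+k\ge K-1$. By rearranging, subtract $\beta_{c,j}$ from the weight of the first helper, add $\beta_{c,j}e_{c,j}$ to $V_c$, and move $\zeta_c$ to $\zeta_c''$, all linearly in time.
\item[3.] Let the helpers travel to the node that $x_0$ has in $\Gamma''$. Together with the helpers, $C_0$ is full. By rearranging, reset each helper weight to $\alpha$, and move $\zeta_0$ to the value that item~1 would produce from $\Gamma''$. During this move $V_0$ is determined by the constant total.
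\end{enumerate}
After item~2 the clusters $C_1,\dots,C_{K-1}$ agree with $\Gamma''$. After item~3 the helpers and $\zeta_0$ agree with the result of item~1 applied to $\Gamma''$. So does $V_0$, because all $v_x$ sum to one. A last sharing move gives $\Gamma''$ with parked helpers.

We must check that the helper weights stay positive and that the coordinates stay in their balls. There is a fixed finite number of trips, and all nodes stay in a fixed compact subset of $(0,\infty)$. If all $\beta_{c,j}$ were zero, the helper weights in items~2 and~3 would therefore lie in $[\kappa\alpha,\alpha]$, with $\kappa>0$ independent of $\alpha$, $\Gamma'$ and $\Gamma''$. Traveling multiplies weights by factors of at most one, so the actual weights differ from these by at most $\sum|\beta_{c,j}|$.

If this sum is below $\kappa\alpha/2$, the helper weights lie in $[\kappa\alpha/2,2\alpha]$. Then the sum $H$ of the helpers' functions $v_y$ is $O(\alpha)$. For $c\ge1$, the total $V_c$ stays within $O(\alpha)$ of $V_c'$. Hence $V_0=1-H-\sum_{c\ge1}V_c$ stays within $O(\alpha)$ of $V_0'$. Each $\zeta_c$ moves along a segment whose endpoints are within $O(\alpha)$ of $\zeta_c'$ and $\zeta_c''$. The claim follows by choosing first $\alpha$ and then $\cU$ small enough.

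\emph{Step 4: the predictor.} Fix a permanent state $x\in C_c$ and consider, at $\Gamma(\lambda_0)$, the vectors
\[
\pm v_x,\qquad\pm av_x,\qquad av_y,\qquad(K-1-a)v_y\qquad(y\ne x\text{ permanent}).
\]
A polynomial $P$ that is nonnegative on all of them has $P(q_x)=P'(q_x)=0$ and is admissible at all nodes. If $1\le c\le K-2$, then $P=0$ by Lemmas~\ref{lem:reference} and~\ref{lem:narrow}(b), after scaling by $\bar q_c$. If $c\in\{0,K-1\}$, apply Lemma~\ref{lem:narrow}(a) to $C_c$ with $P_x=P$ and $P_y=0$ for $y\ne x$. Again $P=0$.

By Lemma~\ref{lem:span}, there are affine functions $\ell_x$ and rates $\ell_{yx}\in\cL$, smooth in the precision, nodes and weights near $\Gamma(\lambda_0)$, such that
\[
\big(\ell_x-a^2/2\big)v_x=\sum_{y\ne x}\ell_{yx}v_y.
\]
Define a smooth vector field by
\[
\dot\lambda=1,\qquad\frac{\dot h_x}{h_x}+a\,\frac{\dot q_x}{q_x}=\ell_x(a)-\sum_{y\ne x}\ell_{xy}(a).
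\]
This determines $\dot h_x$ and $\dot q_x$, because the right side is affine in $a$. Along the flow,
\[
\dot v_x=\Big(\frac{\dot h_x}{h_x}+a\,\frac{\dot q_x}{q_x}-\frac{a^2}2\Big)v_x=\sum_{y\ne x}\big(\ell_{yx}v_y-\ell_{xy}v_x\big).
\]
So the flow preserves $\sum_xv_x=1$ and is feasible. It remains feasible with parked helpers: give each copy of $x_0$ the exit rates of $x_0$, and divide the entry rates by $k+1$.

Let $J$ be a sufficiently small open interval around $\lambda_0$, and let $\lambda<\lambda'$ lie in $J$. Since $\Gamma$ is continuous and the vector field is locally bounded, the trajectory from $\Gamma(\lambda)$ stays in $\cU$ until its precision is $\lambda'$, and $\Gamma(\lambda')\in\cU$. Step~3 joins the end of this trajectory to $\Gamma(\lambda')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The intervals of Proposition~\ref{prop:step} cover $(0,\infty)$. By compactness of $[2^i,2^{i+1}]$ for $i\in\mathbb Z$, there is an increasing sequence $(\lambda^{(j)})_{j\in\mathbb Z}$, with limits $0$ and $\infty$, in which any two consecutive terms lie in a common interval. Run the path from $\Gamma(\lambda^{(j)})$ to $\Gamma(\lambda^{(j+1)})$ during the time $[j,j+1]$, rescaling its rates accordingly. This gives a feasible path on $\R$ whose precision is continuous and nondecreasing, with limits $0$ and $\infty$.

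Decode each state of $C_c$ as $c$, and each helper as $0$. By Proposition~\ref{prop:step} and Lemma~\ref{lem:reference}(c), $V_c(a)\to\delta_{c,a}$ as $s\to\infty$ for all $c\ge1$. The probability of decoding $0$ is $1-\sum_{c\ge1}V_c(a)$, which tends to $\delta_{0,a}$. So Definition~\ref{def:exact}(ii) holds. By Lemma~\ref{lem:matching}, the resulting sampler on $Kn+3k$ states is exact in every dimension.
\end{proof}

\end{document}
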